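\documentclass[12pt,prb]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\PT}{\mathbf{P}_{T}}
\newcommand{\Prox}{\mathcal{P}r_{T}}

\begin{document}

\title{Strong perturbation resilience: A short proof by an invariant set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\textbf{Purpose}: To simplify the proof of the theorem of Herman,
Gardu\~no, Davidi and Censor that a boundedly convergent nonexpansive
algorithm is strongly perturbation resilient when the proximity
function is uniformly continuous.

\textbf{Methods}: Earlier arguments restart the exact algorithm at a
perturbed iterate and estimate the error that accumulates over an
arbitrary number of steps. We instead write down a nonempty set that
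lies close to the perturbed sequence and is mapped into itself by the
exact algorithm. Any such set contains a constraints-compatible point.

\textbf{Results}: The full theorem follows from a single inequality
about a single iterative step. The proof needs no lemma and quotes no
earlier result. With a different set, the same reasoning handles
bounded sequences whose perturbations tend to zero without being
summable.

\textbf{Conclusions}: The constraints-compatibility guarantee of
superiorization can be proved in a few lines, without a multi-step
error estimate.
\end{abstract}

\maketitle

\section{Introduction}

Many computations in tomography and in radiation therapy planning
iterate an operator until the constraints of the problem are met to
within a tolerance. Superiorization \cite{BDHK,CDH,HGDC} inserts small
moves between the iterations in order to lower a secondary criterion,
such as total variation. Both its theory and its software continue to
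be developed \cite{BC,SupPy}. To use it safely, one needs to know that
the inserted moves do not keep the process from reaching the tolerance.

Herman, Gardu\~no, Davidi and Censor \cite{HGDC} formalized this
requirement for constraints that may be inconsistent, and named it
\textit{strong perturbation resilience}. Their main theorem (their
Theorem~1) derives it from bounded convergence, nonexpansiveness and
uniform continuity. That theorem is the subject of this paper.

The original proof restarts the exact algorithm from a perturbed
iterate and bounds, by induction, the distance between the two
resulting sequences. Restarting is the usual way to treat summable
errors in nonexpansive iterations. Earlier stability theorems of this
kind are due to Lemaire \cite{Lem}, to Butnariu, Reich and Zaslavski
\cite{BRZ} and to Pustylnik, Reich and Zaslavski \cite{PRZ}. More
recently, Bargetz, Reich and Zalas \cite{BaRZ} used restarting to
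study convergence rates, and Censor and Levy \cite{CL} arranged all the
restarted sequences in an infinite matrix to prove a companion of the
theorem considered here.

Strong perturbation resilience, however, asks for just one acceptable
iterate. To find it we do not have to follow two sequences in step. It
suffices to place a nonempty invariant set near the perturbed
sequence, and invariance is checked by applying the operator once.

Two familiar ideas enter our argument. Absorbing summable errors by
adding the tail of their series is a standard device for quasi-Fej\'er
sequences \cite{Com} and almost supermartingales \cite{RS}. Studying a
perturbed trajectory through an invariant set of the exact dynamics is
central to the work of Bena\"{\i}m and Hirsch \cite{BH}, where the set
is the limit set of a precompact trajectory. Our contribution is to
combine these ideas in one explicit set that requires no compactness.
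We know of no earlier proof of the theorem along these lines.

The next section gives the definitions, explains the argument and
compares it with its predecessors. A small example and our conclusions
follow. The formal statements and complete proofs are in the Appendix.

\section{The Invariant Set Methodology}

\subsection{Problems, algorithms and $\varepsilon$-compatible outputs}

We work in the framework of Herman \textit{et al}.\cite{HGDC} Fix
nonempty sets $\Omega\subseteq\Delta\subseteq\mathbb{R}^{J}$, which
need not be closed, convex or bounded. A \textit{problem structure}
$\langle\mathbb{T},\mathcal{P}r\rangle$ consists of a nonempty set
$\mathbb{T}$ of problems and, for each $T\in\mathbb{T}$, a
\textit{proximity function} $\Prox:\Omega\to[0,\infty)$. A point
$\bx\in\Omega$ is \textit{$\varepsilon$-compatible} with $T$ when
$\Prox(\bx)\leq\varepsilon$.

An \textit{algorithm} $\mathbf{P}$ is a family of operators
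$\PT:\Delta\to\Omega$, one for each problem. The \textit{orbit} of
$\bx\in\Omega$ is the sequence $((\PT)^{k}\bx)_{k=0}^{\infty}$. The
\textit{output} $O(T,\varepsilon,R)$ of a sequence $R$ in $\Omega$ is
its first $\varepsilon$-compatible term. Thus the output is defined
exactly when $R$ contains an $\varepsilon$-compatible point, and we use
the latter wording from now on.

\subsection{Strong perturbation resilience}

By a \textit{perturbed sequence} we mean a sequence
$(\bx^{k})_{k=0}^{\infty}$ in $\Omega$ such that
\begin{equation}
\bx^{k}+\beta_{k}\bv^{k}\in\Delta\quad\text{and}\quad
\bx^{k+1}=\PT(\bx^{k}+\beta_{k}\bv^{k})\qquad(k\geq0),
\label{eq:perturbed}
\end{equation}
where the numbers $\beta_{k}\geq0$ have a finite sum and the vectors
$\bv^{k}\in\mathbb{R}^{J}$ form a bounded sequence. The algorithm
$\mathbf{P}$ is \textit{strongly perturbation resilient} when the
following hold for each $T\in\mathbb{T}$.
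\begin{enumerate}
\item[(i)] For some $\varepsilon\geq0$, every orbit contains an
$\varepsilon$-compatible point.
\item[(ii)] Whenever $0\leq\varepsilon<\varepsilon'$ and every orbit
contains an $\varepsilon$-compatible point, every perturbed sequence
contains an $\varepsilon'$-compatible point.
\end{enumerate}

The algorithm is \textit{boundedly convergent for $T$} when there is a
$\gamma\geq0$ such that the orbit of each $\bx\in\Omega$ has a limit
$\by(\bx)\in\Omega$ with $\Prox(\by(\bx))\leq\gamma$. The operator
$\PT$ is \textit{nonexpansive} when
$\|\PT\bx-\PT\by\|\leq\|\bx-\by\|$ for all $\bx,\by\in\Delta$.

The result to be proved is this: \textit{bounded convergence,
nonexpansiveness of $\PT$ and uniform continuity of $\Prox$, for all
$T$, together imply strong perturbation resilience.} It appears as
Theorem~1 in the Appendix.

\subsection{Invariant sets}

Property (i) is immediate from continuity, so the content of the
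theorem is (ii). Call $U\subseteq\Omega$ \textit{invariant} when
$\PT(U)\subseteq U$. A nonempty invariant set contains an orbit, and so
under the hypothesis of (ii) it contains an $\varepsilon$-compatible
point. We therefore look for such a set within a small distance
$\delta$ of the perturbed sequence.

The union of the balls of radius $\delta$ around the $\bx^{k}$ need not
be invariant, because the $k$th step can increase the distance to the
center by $\|\beta_{k}\bv^{k}\|$. So we reduce the $k$th radius by the
total length $t_{k}$ of the perturbations still to come. The radii
$\delta-t_{k}$ then grow by exactly $\|\beta_{k}\bv^{k}\|$ at each
step, and each ball is mapped into the next. They are also eventually
positive. The union of these smaller balls is the set we need.

\subsection{Consequence for the superiorized version of an algorithm}

Let $\phi:\Delta\to\mathbb{R}$ be an optimization criterion. A vector
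$\bd$ with $\|\bd\|\leq1$ is \textit{nonascending} at $\bz\in\Delta$
when $\bz+\lambda\bd\in\Delta$ and $\phi(\bz+\lambda\bd)\leq\phi(\bz)$
for all sufficiently small $\lambda\geq0$.

The \textit{superiorized version} \cite{HGDC} of $\mathbf{P}$ makes a
fixed number of successive moves along nonascending vectors, going from
$\bx^{k}$ to a point $\bz^{k}$, and then sets $\bx^{k+1}=\PT\bz^{k}$.
Trial step sizes are taken in order, and never reused, from a positive
summable sequence $(\gamma_{\ell})$. A trial is accepted if it gives a
point of $\Delta$ at which $\phi$ is at most $\phi(\bx^{k})$. Each move
needs only finitely many trials, since $\gamma_{\ell}\to0$.

As no step size is used twice,
$\sum_{k}\|\bz^{k}-\bx^{k}\|\leq\sum_{\ell}\gamma_{\ell}<\infty$.
Writing $\bz^{k}-\bx^{k}=\beta_{k}\bv^{k}$ with $\beta_{k}\geq0$ and
$\|\bv^{k}\|=1$ shows that $(\bx^{k})$ is a perturbed sequence. Hence,
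under the hypotheses of Theorem~1, if $\mathbf{P}$ reaches the
tolerance $\varepsilon$ from every initial point, then its superiorized
version reaches every tolerance $\varepsilon'>\varepsilon$.

\subsection{Comparison with earlier proofs}

The original proof \cite{HGDC} of (ii) first bounds
$\|\bx^{k+1}-\PT\bx^{k}\|$ and then establishes by induction the
two-index estimate
\begin{equation}
\|\bx^{k+i}-(\PT)^{i}\bx^{k}\|\leq
\sum_{j=k}^{k+i-1}\|\beta_{j}\bv^{j}\|\qquad(k,i\geq0).
\label{eq:restart}
\end{equation}
It next passes to the infinite tail, selects a restarting time $k$,
selects a time $i$ at which the restarted orbit is
$\varepsilon$-compatible, and compares the two sequences at time $k+i$.

One could also proceed through a theorem on convergence of perturbed
sequences \cite{BRZ,BaRZ,CL}, but that route is longer once the
theorem's proof is included. For instance, the short proof of Lemma~6
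of Censor and Levy \cite{CL} uses an estimate of the form
(\ref{eq:restart}), a Cauchy argument for the limits of the restarted
orbits, and an identification of the final limit. In the present
setting one would also have to allow for that limit lying outside
$\Omega$.

Our proof dispenses with (\ref{eq:restart}), its inductive derivation
and the matching of times. Its only calculation is the line
(\ref{eq:step}), which contains one index and no power of $\PT$.
Uniform continuity, summability, nonexpansiveness and the hypothesis
on orbits are each invoked once in proving (ii). The underlying reason
for the theorem is the same in all these proofs, namely that a
nonexpansive operator does not amplify errors, and iterating
(\ref{eq:step}) would give back (\ref{eq:restart}). The saving is that
all we need to know about repeated application of $\PT$ is that an
orbit cannot leave an invariant set.

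An invariant set is also less to ask for than an orbit that keeps step
with the perturbed sequence. Theorem~2 of the Appendix constructs one
when the perturbations only tend to zero and the sequence has a bounded
subsequence. In that setting there may be no orbit that stays near a
tail of the sequence: take the identity operator on $[0,1]$ and a
sequence that sweeps back and forth across the interval in steps
tending to zero.

\section{An Illustrative Example}

\subsection{The invariant set for a planar algorithm}

Let $\Omega=\Delta=\mathbb{R}^{2}$, $\Prox(\bx)=\|\bx\|$ and
$\PT(a,b)=(b,0)$. This operator is nonexpansive and every orbit arrives
at the origin within two steps, so (ii) applies with $\varepsilon=0$.
Starting from $(1,0)$, the perturbations
$\beta_{k}\bv^{k}=(0,2^{-k-1})$ produce $\bx^{k}=(2^{-k},0)$, and
$t_{k}=2^{-k}$.

The invariant set is the union of the open disks with centers
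$(2^{-k},0)$ and radii $\delta-2^{-k}$, over those $k$ for which the
radius is positive. The origin belongs to the $k$th disk as soon as
$2^{1-k}<\delta$. However, no $\bx^{k}$ equals the origin, so (ii)
cannot be extended to $\varepsilon'=\varepsilon$.

\subsection{Effects of variations in the hypotheses}

Nonexpansiveness cannot be omitted. Change the operator above so that
$\PT(a,b)$ is $(0,0)$ if $b=0$ and is $(1,0)$ otherwise. Every orbit
still arrives at the origin within two steps, but the same
perturbations now keep $\bx^{k}=(1,0)$ forever.

Nor can uniform continuity be weakened to continuity. Let
$\Omega=\Delta=\{(a,b)\,|\,a>0\}$, $\PT(a,b)=(a,b/2)$ and
$\Prox(a,b)=|b|/a$. The operator is nonexpansive and every orbit
converges to a point of proximity zero. Starting from $(1,1)$, the
perturbations $(-2^{-k-1},0)$ produce $\bx^{k}=(2^{-k},2^{-k})$, whose
proximity is always one.

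\section{Discussion and Conclusions}

We have proved the theorem of Herman, Gardu\~no, Davidi and Censor with
its original hypotheses and conclusion by checking that one explicit
set is nonempty and invariant. As in the original argument, convergence
is needed only for property (i). The theorem concerns
constraints-compatibility alone, and we make no claim about how far
superiorization lowers the optimization criterion.

To treat another class of perturbations by this method, one only has to
supply another invariant set near the sequence. Theorem~2 is an
instance. It shows that when $\Omega$ is bounded, for example by box
constraints on the pixel values, the perturbations need only tend to
zero. That theorem is a variant of the known invariance of limit sets
\cite{BH}, and it is not used in proving Theorem~1.

\section*{Appendix}

\subsection*{Summable perturbations}

\paragraph*{Theorem 1 (Herman, Gardu\~no, Davidi and Censor).}

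Consider a problem structure $\langle\mathbb{T},\mathcal{P}r\rangle$
and an algorithm $\mathbf{P}$ for it. Suppose that, for each
$T\in\mathbb{T}$, the operator $\PT:\Delta\to\Omega$ is nonexpansive,
the function $\Prox$ is uniformly continuous on $\Omega$, and
$\mathbf{P}$ is boundedly convergent for $T$. Under these assumptions
$\mathbf{P}$ is strongly perturbation resilient.

\paragraph*{Proof.}

Fix $T$. For each $\bx\in\Omega$, continuity gives
$\Prox((\PT)^{k}\bx)\to\Prox(\by(\bx))\leq\gamma$, so (i) holds with
$\varepsilon=\gamma+1$.

Now let $\varepsilon$, $\varepsilon'$ and the perturbed sequence
$(\bx^{k})$ be as in (ii). Choose $\delta>0$ so that $\Prox$ differs by
at most $\varepsilon'-\varepsilon$ at any two points of $\Omega$ within
distance $\delta$ of each other. Put
$t_{k}=\sum_{j\geq k}\|\beta_{j}\bv^{j}\|$ and
\begin{equation}
U=\left\{\bu\in\Omega\;\middle|\;
\|\bu-\bx^{k}\|+t_{k}<\delta\ \text{ for some }k\right\}.
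\end{equation}
Since $t_{k}\to0$, the set $U$ contains $\bx^{k}$ for all large $k$.
It is mapped into itself by $\PT$, because nonexpansiveness and the
triangle inequality give
\begin{equation}
\|\PT\bu-\bx^{k+1}\|+t_{k+1}
\leq\|\bu-\bx^{k}-\beta_{k}\bv^{k}\|+t_{k+1}
\leq\|\bu-\bx^{k}\|+t_{k}.
\label{eq:step}
\end{equation}
Thus $U$ contains an orbit, and hence an $\varepsilon$-compatible
point. By the definition of $U$, some $\bx^{k}$ is within $\delta$ of
that point, and this $\bx^{k}$ is $\varepsilon'$-compatible. $\square$

\subsection*{Perturbations that tend to zero}

\paragraph*{Theorem 2.}

Suppose that $\PT$ is nonexpansive, $\Prox$ is uniformly continuous and
every orbit contains an $\varepsilon$-compatible point. Let $(\bx^{k})$
be a sequence in $\Omega$ that satisfies (\ref{eq:perturbed}), where
the perturbations are only assumed to satisfy
$\|\beta_{k}\bv^{k}\|\to0$. If $(\bx^{k})$ has a bounded subsequence,
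then it contains an $\varepsilon'$-compatible point for every
$\varepsilon'>\varepsilon$.

\paragraph*{Proof.}

Choose $\delta$ as in the previous proof and put
\begin{equation}
U=\left\{\bu\in\Omega\;\middle|\;
\liminf_{k\to\infty}\|\bu-\bx^{k}\|<\delta\right\}.
\end{equation}
By the Bolzano--Weierstrass theorem, $(\bx^{k})$ has a Cauchy
subsequence, and all sufficiently late terms of that subsequence lie in
$U$. The set $U$ is invariant, because
$\|\PT\bu-\bx^{k+1}\|\leq\|\bu-\bx^{k}\|+\|\beta_{k}\bv^{k}\|$ and the
last term tends to zero. Thus $U$ contains an orbit, and hence an
$\varepsilon$-compatible point. Some $\bx^{k}$ is within $\delta$ of
that point and is therefore $\varepsilon'$-compatible. $\square$

\end{document}
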